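# Pessimistic Off-Policy Optimization for Ranking to Arbitrary User Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pessimistic off-policy methods can learn a list of $K$ items from a log that covers good items but never contains a good list. Their guarantees in the cascade model need attractions that are independent given the context, and this fails when users differ in unobserved ways. We remove the assumption. For an arbitrary population of cascade users, arbitrary contexts, and any finite policy class, we give a pessimistic algorithm whose sample complexity is polynomial in $K$ at every fixed accuracy $\varepsilon$ and item-level coverage $C$. We also determine the degree of the polynomial, including its leading constant. The minimax sample complexity is $K^{(2+o(1))(C-1)\varepsilon^{-1}\log(1/\varepsilon)}$ as $K\to\infty$ and then $\varepsilon\to0$. In contrast, estimating the value of a single covered list takes $2^{\Omega(\sqrt K)}$ samples. The algorithm avoids this barrier by certifying a nearby policy that keeps a short prefix of the logging policy.

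## 1 Introduction

A ranking log contains a vanishing fraction of all possible lists. Inverse propensity scoring (IPS) treats each list as an action, so its sample complexity is exponential in the list length $K$. Cief, Kveton, and Kompan [1] obtained a polynomial bound by combining a click model with lower confidence bounds (LCBs) on individual items. Their error depends only on how often the items of the optimal list were observed. They left general click models and large context spaces open.

Both questions lead to the same obstacle. The cascade value $1-\prod_k(1-\theta_{a_k})$ is correct only if attractions are independent. An ambiguous query mixes users with different intents, and a policy for queries that never repeat must be judged on a mixture of queries. In a mixture, attractions can have any joint distribution. The value of a list then depends on interactions of all orders up to $K$, and item-level estimates do not determine it.

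We ask whether item-level coverage still gives polynomial dependence on $K$ when nothing is assumed about the population. We show that it does, and we find the price. Let $C$ be the coverage coefficient of Section 3, and write $\ell=\log(1/\varepsilon)$. Our contributions are:

- We give a pessimistic algorithm that competes with every $C$-covered policy in a class $\mathcal P$ from $(CK)^{O(C\ell/\varepsilon)}\log(2|\mathcal P|)$ rounds. It has no tuning parameter other than the confidence level (Theorem 4).
- We prove that its exponent is optimal. The minimax exponent of $K$ is $(2+o(1))(C-1)\ell/\varepsilon$. For every $K\ge1/\varepsilon$ and $C\ge2$, the logarithm of the sample complexity is $\min\{\sqrt{K\ell},C\ell/\varepsilon\}$ up to a factor $O(\log CK)$ (Theorems 5 and 6).
- We show that an accurate LCB on the optimal list can require $2^{\Omega(\sqrt K)}$ rounds. The usual analysis of pessimism therefore cannot give our result (Theorem 7).
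- We extend the upper bound to an efficient greedy method, and to mixtures of click models with arbitrary position effects under factored logging (Theorems 8 and 9).

## 2 Related Work

**Counterfactual Learning to Rank:** The pseudo-inverse estimator [2] and click-model estimators [3] avoid exponential variance by assuming additive rewards. Estimators that allow interactions use importance weights of prefixes or other groups of positions [4, 5], and these weights grow exponentially with the size of the group. Zhang et al. [6] treat several click models through offline reinforcement learning, and assume independent attractions. Our user model is that of Radlinski et al. [7], who study it online.

**Pessimistic Off-Policy Optimization:** Liu et al. [8] extend item-level LCBs to combinatorial bandits with triggered arms and prove nearly matching lower bounds. As in [1], the value of an action must be a function of the item means. We know of no earlier guarantee of error $\varepsilon$ from click logs that is polynomial in $K$ for arbitrary populations.

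**Optimization from Samples:** Our objective is a coverage function. Balkanski et al. [9] show that, in general, polynomially many sampled values give no constant-factor approximation. Their construction uses masking elements, as does our lower bound. Chen et al. [10] obtain positive results when each sample reveals all covered elements, with bounds that depend on the number of elements. The idea of adding a random sample to the solution, to cover elements that the data cannot resolve, is theirs. Filmus et al. [11] also treat frequently covered elements separately, using exact value queries. In our setting, a sample is one click by an anonymous user, and the number of user types is unrestricted.

**Extrapolation from Moments:** We build on linear programs for Bonferroni inequalities [12] and on approximate inclusion–exclusion [13, 14]. The latter leads to the $\sqrt K$ branch of our bound. Our use of bounded analytic functions follows work on population recovery [15, 16].

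## 3 Setting

Let $\mathcal E$ be a finite set of items. A *list* $A=(a_1,\dots,a_K)$ consists of $K\ge2$ distinct items, and we also treat it as a set. A user has an observed *context* $X$ and a hidden set $T\subseteq\mathcal E$ of attractive items. The *population* is the joint law of $(X,T)$, and it is arbitrary. The user scans the list from the top and clicks on the first item in $T$, if there is one. The value of a policy $\pi$ is
$$V(\pi)=\mathbb P(T\cap A\ne\emptyset),\qquad A\sim\pi(\cdot\mid X).$$
The cascade model of [1] is the case where the events $\{a\in T\}$ are independent given $X$.

A known *logging policy* fills the positions in order, without seeing $T$. After a prefix $\mathbf h$, it shows item $a$ with probability $\pi_0(a\mid\mathbf h,X)$. The dataset $\mathcal D$ records the context, list, and click in $n$ independent rounds. We compete with a finite class $\mathcal P$ of deterministic policies, and may return a randomized policy outside the class.

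A deterministic policy $\pi$ is *$C$-covered* if
$$\pi_0(a\mid\mathbf h,X)\ge\frac1{CK}\quad\text{for all }X,\text{ all prefixes }\mathbf h\text{ shorter than }K,\text{ and all }a\in\pi(X)\setminus\mathbf h.\tag{1}$$
Let $C_\pi\ge1$ be the smallest such $C$. For a Plackett–Luce logger, (1) says exactly that each item of $\pi(X)$ comes first with probability at least $1/(CK)$. This first-position probability is the quantity used in Section 7 of [1]. Uniform logging has $C=|\mathcal E|/K$.

For general loggers, marginal coverage is not enough. Let $K=2$, and show one of three items at random, followed by an item that nobody likes. In population $i\in\{1,2,3\}$, half of the users like only item $i$, and the others like the two remaining items. The three populations produce identically distributed logs, and every policy has error at least $1/6$ in one of them.

## 4 Pessimistic Optimization

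The standard argument bounds the error of pessimism by the slack of the LCB at the comparator. Here that slack can stay constant for $2^{\Omega(\sqrt K)}$ rounds (Theorem 7). The cause is users who like many items of the list, because truncated inclusion–exclusion counts them badly. By (1), however, these users are likely to click near the top of a logged list. A policy that keeps that part of the list satisfies them, and we no longer need to count them.

For $\pi\in\mathcal P$ and $0\le m<K$, we define the *hybrid policy* $\pi^m$. It draws its first $m$ items, denoted by $R$, from the logging policy. It fills the other positions with a uniformly random $(K-m)$-subset of $\pi(X)\setminus R$. Section 6 constructs an LCB $L(\pi,m)$ on its value.

> **Algorithm 1** (Pessimism over hybrid policies).
> **Inputs:** dataset $\mathcal D$, class $\mathcal P$, confidence level $\delta$.
> 1. Compute $L(\pi,m)$ by (4), for all $\pi\in\mathcal P$ with $C_\pi<\infty$ and all $0\le m<K$.
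> 2. **Output** $\hat\pi=\pi^m$ for a pair that maximizes $L(\pi,m)$.

## 5 Structured Pessimism

Fix $\pi$ and $m$. Let $J=|T\cap\pi(X)|$, and define
$$\nu_j=\mathbb P(J=j,\ T\cap R=\emptyset),\qquad \rho=\exp\Big(-\frac m{C_\pi K}\Big),\qquad b=\frac m{K-m}-\frac m{C_\pi K}.$$
The vector $\nu=(\nu_0,\dots,\nu_K)$ replaces the parameters of a click model.

**Lemma 1 (Structure of hybrid policies).** *For every population,*
$$V(\pi)\le1-\nu_0\le V(\pi^m)+b\qquad\text{and}\qquad\sum_j\nu_j\rho^{-j}\le1.$$

The prefix thus costs at most $b$ in value, and in exchange $\nu$ has a geometric tail.

## 6 Lower Confidence Bounds from Binomial Moments

### 6.1 Moment Estimates

We estimate $M_r(\nu)=\sum_j\binom jr\nu_j$ for $0\le r\le K-m$. In a logged round, let $B=\pi(X)\setminus\{a_1,\dots,a_m\}$ and
$$W_i=\mathbb 1\{\text{no click in positions }1,\dots,m+i\}\prod_{k=m+1}^{m+i}\frac{\mathbb 1\{a_k\in B\}}{\pi_0(a_k\mid a_1,\dots,a_{k-1},X)},$$
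$$Z_r=\sum_{i=0}^r\frac{(-1)^i}{i!}\binom{|B|-i}{r-i}W_i.\tag{2}$$
Only $r$ positions are reweighted, however long the prefix is. Let $\hat M_r$ be the average of $Z_r$ over the rounds. Its confidence width is
$$c_r=\xi\,\frac{(2C_\pi K)^r}{r!},\qquad \xi=\sqrt{\frac{2\log(4K^2|\mathcal P|/\delta)}n}.\tag{3}$$

### 6.2 The Bound

Let $\mathcal N$ be the set of nonnegative vectors $\nu'\in\mathbb R^{K+1}$ such that $\sum_j\nu'_j\rho^{-j}\le1$ and $|M_r(\nu')-\hat M_r|\le c_r$ for all $r\le K-m$. We set
$$L(\pi,m)=1-b-\max_{\nu'\in\mathcal N}\nu'_0,\tag{4}$$
or $L(\pi,m)=0$ if $\mathcal N$ is empty. This is a linear program in $K+1$ variables.

## 7 Analysis

We first bound the error of Algorithm 1. We then prove a matching lower bound, and finally compare optimization with evaluation. The proofs are in Appendices A and B. The constants $\kappa,\kappa_1,\kappa_2,\varepsilon_1>0$ are absolute.

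**Lemma 2 (Concentration of moment estimates).** *With probability at least $1-\delta$, we have $|\hat M_r-M_r(\nu)|\le c_r$ jointly over all $\pi$, $m$, and $r\le K-m$.*

The next lemma turns a few moments into an estimate of $\nu_0$. It rests on a classical Poisson-kernel identity for bounded analytic functions.

**Lemma 3 (Extrapolation).** *Let $u$ be analytic in a neighborhood of the closed unit disc, with $u(0)=0$ and nonnegative Taylor coefficients. Let $\rho\in(0,1)$ satisfy $u(\rho)\le1$, and let $D\ge1$ be an integer. There are $\omega_0,\dots,\omega_{D-1}\in[0,1]$ such that every polynomial $g(t)=\sum_rg_rt^r$ satisfies*
$$\Big|g(u(\rho))-\sum_{r<D}\omega_rg_r\Big|\le\rho^D\max_{|\zeta|=1}|g(u(\zeta))|.$$

Recall that $\ell=\log(1/\varepsilon)$, and define
$$D_*=\min\Big\{\sqrt{K\ell},\ \frac{C\ell}\varepsilon\Big\}.$$

**Theorem 4 (Error of Algorithm 1).** *For every population and logging policy, the following hold with probability at least $1-\delta$, jointly over all $C$ and all $C$-covered $\pi\in\mathcal P$.*

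*(a) For all integers $m,D\ge1$ with $m+D\le K$,*
$$V(\pi)-V(\hat\pi)\le\Big(\frac m{K-m}-\frac m{CK}\Big)+2e^{-mD/(CK)}+6\xi(2CK)^{D-1}.$$

*(b) For every even $d\le K$,*
$$V(\pi)-V(\hat\pi)\le\mathbb E\binom J{d+1}+6\xi(2CK)^d.$$

*(c) If $1/K\le\varepsilon\le1/2$ and $n\ge(CK)^{\kappa D_*}\log(2|\mathcal P|/\delta)$, then $V(\pi)-V(\hat\pi)\le\varepsilon$.*

The bounds do not depend on the number of contexts or user types, and only the comparator must be covered. Part (b) shows that the algorithm adapts to easy populations. If no user likes more than $d$ items of the comparator's list, the error is $O((2CK)^d\xi)$, however redundant the other lists are.

To state optimality, consider a single context. Let $n_*(K,C,\varepsilon)$ be the smallest $n$ for which some algorithm returns, with probability at least $2/3$, a policy within $\varepsilon$ of the optimal list. The algorithm knows $\pi_0$ and $C$, and its policy may be randomized. It must succeed for every item set, logging policy, and population with a $C$-covered optimal list.

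**Theorem 5 (Lower bound).** *For every $\eta\in(0,1/100]$ there are $\varepsilon_0,Q_0>0$ with the following property. Let $C\ge1+\eta$ and $\varepsilon\le\varepsilon_0$, and put $D_0=(C-1)\ell/\varepsilon$ and $Q=K\ell/D_0^2$. If $Q\ge Q_0$, then*
$$n_*(K,C,\varepsilon)\ge Q^{(2-35\eta)D_0}.$$

Theorems 4 and 5 give our main result.

**Theorem 6 (Minimax sample complexity).**

*(a) For every fixed $C>1$, both the lower and the upper limit of $\log n_*(K,C,\varepsilon)/\log K$ as $K\to\infty$ equal*
$$(2+o(1))\,\frac{C-1}\varepsilon\log\frac1\varepsilon\qquad\text{as }\varepsilon\to0.$$

*(b) For all $C\ge2$ and $1/K\le\varepsilon\le\varepsilon_1$,*
$$e^{\kappa_1D_*}\le n_*(K,C,\varepsilon)\le(CK)^{\kappa_2D_*}.$$

*Algorithm 1 attains both upper bounds.*

Evaluation is not polynomial in $K$, even at constant accuracy and under uniform logging.

**Theorem 7 (Hardness of evaluation).** *Let $K\ge3$, and let logging be uniform over $2K$ items, so that every list is $2$-covered. There are two populations and a list $A$ such that:*

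1. *In the first population, $A$ has value $1$ and is the unique optimal list up to order. In the second, its value is below $2/3$.*
2. *Every policy has error at least $1/(4K)$ in one of the two populations.*
3. *The two laws of $\mathcal D$ are within $n2^{-\Omega(\sqrt K)}$ in total variation.*

Consequently, an LCB that is valid for all populations has slack above $1/3$ at the optimal list, with probability at least $1-\delta-n2^{-\Omega(\sqrt K)}$. Algorithm 1 reaches any fixed accuracy on the same instance with polynomially many rounds. Items 2 and 3 also rule out a bound that is polynomial in both $K$ and $1/\varepsilon$, even for the uniform logger.

## 8 Extensions

The proofs for this section are in Appendix C.

### 8.1 Efficient Optimization

Algorithm 1 enumerates $\mathcal P$. When $\mathcal P$ contains all lists, the same estimates support the greedy method of [17].

**Theorem 8 (Greedy optimization).** *Consider a single context with a $C$-covered optimal list $A_*$. Let $\varepsilon\le1/4$, $D=\lceil(2C/\varepsilon)\log(2C/\varepsilon^2)\rceil$, and $K\ge2D$. Given $n\ge(CK)^{O(D)}\log(2/\delta)$ rounds, an algorithm with running time polynomial in $n$ and $|\mathcal E|$ returns a policy of value at least $(1-1/e)V(A_*)-4\varepsilon$, with probability at least $1-\delta$.*

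### 8.2 Other Click Models

Arbitrary position effects can be handled when logging is *factored*. This means that the positions are split into blocks whose contents $A_1,A_2,\dots$ are logged independently given $X$. Examples are slates with separate candidates for each slot, and independent swaps within disjoint pairs of positions.

Each user now has arbitrary functions $q_k$ with values in $[0,1]$. We observe only a success indicator $Y$, where
$$\mathbb P(Y=0\mid\text{user},A)=\prod_kq_k(A_k),$$
and the value is $V=\mathbb E\,Y$. This includes the probability of a click in the cascade and position-based models, and of an observed satisfactory click in the dependent-click model. Every user may have their own model, attractions, position parameters, and browsing depth.

**Theorem 9 (Mixtures of click models).** *Let $C\ge2$ and $\varepsilon\le1/2$. Call $\pi$ covered if, in every context, each of its blocks is logged with probability at least $1/C$. Given $n\ge(CK)^{O(C\ell/\varepsilon)}\log(2|\mathcal P|/\delta)$ rounds, an algorithm returns $\hat\pi$ such that, with probability at least $1-\delta$, $V(\hat\pi)\ge V(\pi)-\varepsilon$ for every covered $\pi\in\mathcal P$.*

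## 9 Conclusions

Independent attractions are not needed for polynomial dependence on the list length. Item-level coverage suffices for every population of cascade users, provided that pessimism is applied to policies that retain a part of the logger. Without independence, the degree of the polynomial must grow with the accuracy, at the rate $2(C-1)\varepsilon^{-1}\log(1/\varepsilon)$.

These results describe statistical limits, and we report no experiments. The worst-case exponent is large, so on short lists the useful guarantee is the adaptive one in Theorem 4(b). We assume known propensities. The sharp constant concerns the worst logger satisfying (1), and the exponent for a particular logger, such as the uniform one, may be smaller. We do not prove a lower bound matching Theorem 9.

## References

[1] M. Cief, B. Kveton, M. Kompan. Pessimistic off-policy optimization for learning to rank. ECAI, 2024. arXiv:2206.02593.

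[2] A. Swaminathan et al. Off-policy evaluation for slate recommendation. NeurIPS, 2017.

[3] S. Li et al. Offline evaluation of ranking policies with click models. KDD, 2018.

[4] H. Kiyohara et al. Doubly robust off-policy evaluation for ranking policies under the cascade behavior model. WSDM, 2022.

[5] K. Iguchi, R. Kishimoto. Adaptive doubly robust off-policy evaluation for ranking policies under diverse user behavior. arXiv:2608.29600, 2026.

[6] Z. Zhang et al. Unified off-policy learning to rank: a reinforcement learning perspective. NeurIPS, 2023.

[7] F. Radlinski, R. Kleinberg, T. Joachims. Learning diverse rankings with multi-armed bandits. ICML, 2008.

[8] X. Liu et al. Offline learning for combinatorial multi-armed bandits. ICML, 2025.

[9] E. Balkanski, A. Rubinstein, Y. Singer. The limitations of optimization from samples. STOC, 2017.

[10] W. Chen, X. Sun, J. Zhang, Z. Zhang. Optimization from structured samples for coverage functions. ICML, 2020.

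[11] Y. Filmus, R. Schwartz, A. Smal. Separating coverage and submodular: maximization subject to a cardinality constraint. arXiv:2411.05553, 2024.

[12] A. Prékopa. Boole–Bonferroni inequalities and linear programming. Operations Research, 1988.

[13] N. Linial, N. Nisan. Approximate inclusion–exclusion. Combinatorica, 1990.

[14] J. Kahn, N. Linial, A. Samorodnitsky. Inclusion–exclusion: exact and approximate. Combinatorica, 1996.

[15] A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. FOCS, 2013.

[16] Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. COLT, 2017.

[17] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. Mathematical Programming, 1978.

[18] H. Buhrman, R. Cleve, R. de Wolf, C. Zalka. Bounds for small-error and zero-error quantum algorithms. FOCS, 1999.

[19] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. Computational Complexity, 1994.

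## A Proofs of the Upper Bounds

**Proof of Lemma 1:** Write $A=\pi(X)$ and $C=C_\pi$. The number $1-\nu_0$ is the probability that $T$ meets $R\cup A$, so it is at least $V(\pi)$.

Condition on $X$, $T$, and $R$. Since $|A\setminus R|=K-m+|R\setminus A|$, the hybrid policy omits a given item of $A\setminus R$ with probability at most $|R\setminus A|/(K-m)$. Hence
$$1-\nu_0-V(\pi^m)\le\frac{\mathbb E|R\setminus A|}{K-m}.$$
At each of the first $m$ positions, at least $K-m$ items of $A$ are unused. By (1), $\mathbb E|R\cap A|\ge m(K-m)/(CK)$, so the right-hand side is at most $b$.

Finally, condition on $X$ and $T$ with $J=j$. Until an item of $T$ appears, each position shows one with probability at least $j/(CK)$. Thus $\nu_j\le(1-j/(CK))^m\,\mathbb P(J=j)\le\rho^j\,\mathbb P(J=j)$. ∎

**Proof of Lemma 2:** Condition on $X$, $T$, and the logged prefix $R$. If $T$ meets $R$, then $Z_r=0$. Otherwise $J=|T\cap B|$. Each ordered $i$-tuple of distinct items of $B\setminus T$ has positive probability by (1), and contributes exactly one to the mean of $W_i$. So $W_i/i!$ has mean $\binom{|B|-J}i$. Expanding the product below gives
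$$\binom Jr=\sum_{S\subseteq B,\,|S|=r}\ \prod_{a\in S}(1-\mathbb 1\{a\notin T\})=\sum_{i=0}^r(-1)^i\binom{|B|-J}i\binom{|B|-i}{r-i}.$$
Therefore $\mathbb EZ_r=M_r(\nu)$. Moreover,
$$|Z_r|\le\sum_{i=0}^r\frac{K^{r-i}(C_\pi K)^i}{(r-i)!\,i!}\le\frac{(2C_\pi K)^r}{r!}.$$
By Hoeffding's inequality, each estimate fails with probability at most $2e^{-n\xi^2/2}$. There are at most $2K^2|\mathcal P|$ triples $(\pi,m,r)$. ∎

**Proof of Lemma 3:** Let $[\zeta^k]$ denote a Taylor coefficient, and set
$$\omega_r=\sum_{k<D}(\rho^k-\rho^{2D-k})\,[\zeta^k]u(\zeta)^r.$$
Then $0\le\omega_r\le u(\rho)^r\le1$, and $\omega_r=0$ for $r\ge D$. Write $F=g\circ u=\sum_kF_k\zeta^k$. The Poisson kernel $P(\vartheta)=\sum_{k\in\mathbb Z}\rho^{|k|}e^{\mathrm ik\vartheta}$ is nonnegative and has mean one. We have
$$\frac{\rho^D}{2\pi}\int_0^{2\pi}F(e^{\mathrm i\vartheta})e^{-\mathrm iD\vartheta}P(\vartheta)\,d\vartheta=\sum_{k\ge0}F_k\rho^{D+|k-D|}=F(\rho)-\sum_{k<D}F_k(\rho^k-\rho^{2D-k}).$$
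The last sum equals $\sum_{r<D}\omega_rg_r$, and the left-hand side has modulus at most $\rho^D\max_{|\zeta|=1}|F(\zeta)|$. ∎

**Proof of Theorem 4:** Work on the event of Lemma 2. By Lemma 1, $\nu\in\mathcal N$ and $L(\pi,m)\le V(\pi^m)$ for every pair $(\pi,m)$. Since Algorithm 1 maximizes $L$, we get $V(\hat\pi)\ge L(\pi,m)$ for every pair. If $\nu'$ attains the maximum in (4), Lemma 1 gives
$$V(\pi)-V(\hat\pi)\le b+\nu'_0-\nu_0,\qquad\text{where }|M_r(\nu')-M_r(\nu)|\le2c_r\text{ for }r\le K-m.\tag{5}$$
All claimed bounds increase with $C$, so we may take $C=C_\pi$.

(a) Let
$$u_\rho(\zeta)=\frac{(1-\rho^2)\zeta}{\rho(1-\rho\zeta)},\qquad\text{so that}\qquad1-u_\rho(\zeta)=\frac1\rho\cdot\frac{\rho-\zeta}{1-\rho\zeta}.\tag{6}$$
Then $u_\rho(\rho)=1$, and $|1-u_\rho|=1/\rho$ on the unit circle. For $\mu\in\mathcal N$, take $g(t)=\sum_j\mu_j(1-t)^j$. It has $g(1)=\mu_0$ and $g_r=(-1)^rM_r(\mu)$. On the circle, $|g\circ u_\rho|\le\sum_j\mu_j\rho^{-j}\le1$. Applying Lemma 3 to $\mu=\nu'$ and $\mu=\nu$ yields
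$$\nu'_0-\nu_0\le2\rho^D+2\sum_{r<D}c_r\le2\rho^D+2e\,\xi(2CK)^{D-1}.$$

(b) Take $m=0$, so that $b=0$ and $\nu$ is the law of $J$. The Bonferroni inequalities give $\nu'_0\le\sum_{r\le d}(-1)^rM_r(\nu')$ and $\nu_0\ge\sum_{r\le d+1}(-1)^rM_r(\nu)$. Subtract them and use (5).

(c) We use the following result of [18], in its symmetrized form. For $\gamma\in(0,1/3]$, there is a polynomial $p$ of degree $d\le\min\{K,O(\sqrt{K\log(1/\gamma)})\}$ with $|p(j)-\mathbb 1\{j=0\}|\le\gamma$ for $j=0,\dots,K$.

Take $\gamma=\varepsilon/4$ and $m=0$, and write $p(j)=\sum_{r\le d}p_r\binom jr$. The coefficient $p_r$ is the $r$-th finite difference of $p$ at zero, so $|p_r|\le2^{r+1}$. Every $\mu\in\mathcal N$ has mass at most one, and hence $|\mu_0-\sum_rp_rM_r(\mu)|\le\gamma$. By (5), the error is at most $\varepsilon/2+4e\,\xi(4CK)^d$. Since $1/\varepsilon\le K$, this is at most $\varepsilon$ once $n\ge(CK)^{O(\sqrt{K\ell})}\log(2|\mathcal P|/\delta)$.

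This proves (c) unless $C\ell/\varepsilon$ is below a small constant times $\sqrt{K\ell}$. In that case, $K$ exceeds a large constant times $C^2\ell/\varepsilon^2$. Choose $m=\lfloor\varepsilon K/4\rfloor\ge\varepsilon K/8$ and $D=\lceil(8C/\varepsilon)\log(6/\varepsilon)\rceil$, so that $m+D\le K$. The first two terms in (a) are each at most $\varepsilon/3$. So is the third, once $n\ge(CK)^{O(D)}\log(2|\mathcal P|/\delta)$. ∎

## B Proofs of the Lower Bounds and the Minimax Rates

**Proof of Theorem 5:** We construct two populations that disagree on whether a few items are worth adding to a base list. The users who decide this question also like an item of a fixed ranking that the logger shows early. Their clicks on that ranking cancel almost all evidence in the log.

Throughout, $\varepsilon$ is small and $Q$ is large in terms of $\eta$ only. Then $K\ge\eta^2/\varepsilon^2$ and $D_0\ge\eta/\varepsilon$ are also large. The notation below is local to this proof. Set
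$$\Gamma=(1+3\eta)\varepsilon,\quad s=\frac{1-5\eta}K,\quad N=\Big\lceil\frac\Gamma s\Big\rceil,\quad\alpha=\frac{1+3\eta}{C-1},\quad\tau=\frac{\alpha N}K,\quad\rho=1-\tau,$$
$$D=\lfloor(1-15\eta)D_0\rfloor,\qquad h=\Big\lfloor\frac{\eta^2K}{1000\,\ell}\Big\rfloor,\qquad y_0=\frac hK\ge\frac{\eta^2}{2000\,\ell}.$$
Since $\varepsilon\le N/K\le(1+9\eta)\varepsilon$, we have
$$\frac\varepsilon{C-1}\le\tau\le\frac{(1+13\eta)\varepsilon}{C-1}\le\eta,\qquad D\tau\le(1-2\eta)\ell,\qquad\rho^D\ge e^{-D\tau/(1-\tau)}\ge\varepsilon^{1-\eta}.\tag{7}$$

*Step 1: A power series.* Let $\chi(y)=(\rho-y)/(1-\rho y)$ and
$$\Psi(y)=\lambda\,y(1-y)^2\chi(y)^D=\sum_{j\ge1}\psi_jy^j,\qquad\lambda=\frac{4\varepsilon}{\eta y_0\rho^D}.$$
Then $\psi_1=4\varepsilon/(\eta y_0)$. By (7), $\lambda\le8000\,\ell\varepsilon^\eta/\eta^3$, so $5\ell\lambda\le\eta/2$ and $\lambda\le1$. We claim that
$$\sum_j|\psi_j|\le\frac\eta2,\qquad\sum_{j\ge2}|\psi_j|(4y_0)^j\le\eta\varepsilon,\qquad|\Psi(y)|\le\Big(\frac{|y-\rho|}\tau\Big)^D\text{ on }[0,1].\tag{8}$$

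On the unit circle, $|\chi|=1$, $|\chi'|=(1-\rho^2)/|1-\rho y|^2$, and $|1-\rho y|^2\ge\rho|1-y|^2$. Also $(1-\rho^2)/\rho\le3\tau$. So $|\Psi'|\le\lambda(8+3D\tau)\le\lambda(8+3\ell)$ on the circle. The Cauchy–Schwarz inequality and Parseval's identity give $\sum_j|\psi_j|\le(\pi/\sqrt6)\lambda(8+3\ell)\le5\ell\lambda$. This proves the first claim.

Next, $\chi(y)=\rho-(1-\rho^2)y/(1-\rho y)$. Replacing its coefficients by their absolute values gives a series bounded by $\rho(1+6\tau y)$ on $[0,1/2]$. Hence, for $0\le y\le1/(7\ell)$,
$$\sum_{j\ge2}|\psi_j|y^j\le\psi_1y\big((1+y)^2e^{6\ell y}-1\big)\le\psi_1y(e^{7\ell y}-1)\le14\ell\psi_1y^2.$$
At $y=4y_0$, this equals $896\,\ell\varepsilon y_0/\eta\le\eta\varepsilon$, which is the second claim. The third follows from $1-\rho y\ge\tau$.

*Step 2: The populations.* For $0\le i\le N$, let $\sigma_i=\rho/(1-\alpha i/K)$. This sequence increases from $\rho$ to $1$ in steps of at most $2\tau/N$. For $1\le i\le N$ and $j\ge1$, define
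$$\varphi_{ij}=\psi_j\Big[\Big(1-\frac{i-1}N\Big)\sigma_{i-1}^j-\Big(1-\frac iN\Big)\sigma_i^j\Big]=\psi_j\Big[\frac{\sigma_{i-1}^j}N-\Big(1-\frac iN\Big)(\sigma_i^j-\sigma_{i-1}^j)\Big].$$
The second form shows that
$$\sum_i|\varphi_{ij}|\le2|\psi_j|,\qquad|\varphi_{ij}|\le\frac{2^j|\psi_j|}N,\qquad\varphi_{i1}\ge\frac{\psi_1}{2N}.\tag{9}$$
Write $\varphi^\pm_{ij}=\max\{\pm\varphi_{ij},0\}$.

The items form three disjoint sets: $G$ of size $K$, $H$ of size $h$, and $I=\{e_1,\dots,e_K\}$. Population $\pm$ consists of the following users.

| Attractive set $T$ | Mass |
|---|---|
| $\{a\}$, for each $a\in G$ | $(1-4\eta)/K$ |
| $\{a\}$, for each $a\in H$ | $(1-4\eta)/K+\Gamma/h$ |
| $\{e_i\}$, for each $i\le K$ | $\eta/K$ |
| $e_i$ together with $j$ independent uniform draws from $G$, for $i\le N$ and $j\ge1$ | $\varphi^\pm_{ij}$ |
| $\emptyset$ | the remainder |

The second, third, and fourth rows each have total mass at most $\eta$. Thus $T=\emptyset$ has mass at least $\eta$.

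*Step 3: No policy is good for both populations.* Let a list $A$ contain $xh$ items of $H$, $zN$ items of $\{e_1,\dots,e_N\}$, and $v\ge zN$ items of $I$ in total. It omits a fraction $y=(xh+v)/K$ of $G$. Therefore
$$V_\pm(A)-V_\pm(G)=\Gamma x-sv-\sum_{i\le N:\,e_i\notin A}\ \sum_j\varphi^\pm_{ij}y^j.\tag{10}$$
Note that $sv\ge\Gamma z$. Let $\mathrm{Err}_\pm(A)$ be the error of $A$ in population $\pm$.

In population $+$, the terms with $j=1$ in (10) sum to at least $(1-z)\psi_1xy_0/2$, by (9). So
$$V_+(G)-V_+(A)\ge\frac{2\varepsilon}\eta x(1-z)-\Gamma(x-z).$$
The right-hand side is nonnegative because $x(1-z)\ge\max\{x-z,0\}$. Thus $G$ is optimal, and the display bounds $\mathrm{Err}_+(A)$.

In population $-$, we have $\varphi^-_{i1}=0$. By (8) and (9),
$$\sum_j\varphi^-_{ij}y^j\le\frac{\eta\varepsilon}N<s\qquad\text{for all }i\le N\text{ and }y\le2y_0.\tag{11}$$
The list made of $H$ and $K-h$ items of $G$ thus gains at least $\Gamma-\eta\varepsilon$ over $G$. With (10), this gives $\mathrm{Err}_-(A)\ge\Gamma-\eta\varepsilon-\Gamma(x-z)$.

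An optimal list in population $-$ has $sv\le\Gamma$, and so $y\le2y_0$. If it contained an item of $I$, replacing that item by an omitted item of $G$ would increase its value, by (10) and (11). Both populations therefore have an optimal list inside $G\cup H$.

Since $2\varepsilon\ge(1+\eta)\Gamma$, every list satisfies
$$\mathrm{Err}_-(A)+\eta\,\mathrm{Err}_+(A)\ge\Gamma-\eta\varepsilon+2\varepsilon x(1-z)-(1+\eta)\Gamma(x-z)\ge(1+2\eta)\varepsilon.$$
By linearity, the same holds for randomized policies. So no policy has error at most $\varepsilon$ in both populations.

*Step 4: The logger.* For a prefix with $g$ items of $G$ and $i$ items of $I$, let $S=g-\alpha i$.

- If $S<0$, show a uniformly random unused item of $G\cup H$.
- If $S\ge0$, show each unused item of $G\cup H$ with probability $1/(CK)$, and otherwise show the first unused item of $I$.

Because $K+h\le CK$, this is well defined and every list inside $G\cup H$ is $C$-covered.

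Let $S_k$ be the value of $S$ after $k$ positions. Always $S_k\ge-\alpha$. When $S_k\ge0$, it rises by one with probability at most $1/C$. It falls by $\alpha$ with probability at least $(C-1-y_0)/C\ge(1-\eta)(C-1)/C$, and otherwise stays unchanged. Put $\theta=\eta^2/2$, so that $\theta\alpha\le\eta$. Then
$$(1-\eta)(C-1)(1-e^{-\theta\alpha})\ge(1-\eta)(1+3\eta)(1-\eta/2)\,\theta\ge(1+\eta)\theta\ge e^\theta-1.$$
So the conditional mean of $e^{\theta S_{k+1}}$ is at most $e^{\theta S_k}$ when $S_k\ge0$. It is at most $2$ when $S_k<0$. Hence $\mathbb Ee^{\theta S_k}\le1+2k\le3K$.

Let $t=(2D/\theta)\log Q$, which exceeds $\alpha$. Call a logged list *regular* if $|S_k|\le t$ for all $k$. By Markov's inequality and a union bound, a list is irregular with probability at most $3K^2Q^{-2D}$.

*Step 5: The logs are close.* Consider a logged prefix with counts $(g,i)$. Its items from $I$ are $e_1,\dots,e_i$. The probabilities of a click in this prefix under the two populations differ by
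$$\sum_{i',j}\varphi_{i'j}\Big[1-\mathbb 1\{i'>i\}\Big(1-\frac gK\Big)^j\Big].$$
The sums over $i'$ telescope, and $\sum_{i',j}\varphi_{i'j}=\Psi(\rho)=0$. The difference is therefore zero when $i\ge N$, and otherwise it equals
$$-\Big(1-\frac iN\Big)\Psi\big(\sigma_i(1-g/K)\big).$$
The argument of $\Psi$ lies in $[0,1]$, at distance $\sigma_i|S|/K$ from $\rho$. By (7), $D/(\tau K)\le1/Q$. On a regular list, (8) thus bounds the absolute difference by
$$\Big(\frac t{\tau K}\Big)^D\le\Big(\frac{2\log Q}{\theta Q}\Big)^D=:\Delta.$$

Given the list, there are $K+1$ outcomes: the position of the click, or no click. Each has probability at least $\eta/K$ in both populations, because of the singleton and empty users. On a regular list, the two probabilities of each outcome differ by at most $2\Delta$. The list itself has the same law in both populations. So the squared Hellinger distance $d_H^2=\sum(\sqrt{P_+}-\sqrt{P_-})^2$ of one round satisfies
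$$d_H^2\le(K+1)\frac{K\Delta^2}\eta+6K^2Q^{-2D}\le\frac{3K^2\Delta^2}\eta.$$

By Step 3, a successful algorithm forces the total variation distance between the two laws of $\mathcal D$ to be at least $1/3$. Its square is at most $nd_H^2$. Hence
$$n\ge\frac\eta{27K^2}\Big(\frac{\theta Q}{2\log Q}\Big)^{2D}.$$
For large $Q$ and $D_0$, the base is at least $Q^{1-\eta}$, and $D\ge(1-16\eta)D_0$. Since $K\le QD_0^2$, we also have $27K^2/\eta\le Q^{\eta D_0}$. Thus $n\ge Q^{(2-35\eta)D_0}$. ∎

**Proof of Theorem 6:** At most $CK$ items satisfy (1) at the empty prefix. Run Algorithm 1 with $\delta=1/3$ on the class of all $C$-covered lists, for which $\log|\mathcal P|\le K\log(CK)$.

(a) Fix a small $\eta>0$. Let $x=(1-\eta)\varepsilon C/(C-1)$, $m=\lfloor xK\rfloor$, and $D=\lceil(CK/m)\log(8/(\eta\varepsilon))\rceil$. For small $\varepsilon$, the first term of Theorem 4(a) is at most
$$\frac x{1-x}-\frac xC=(1-\eta)\varepsilon+\frac{x^2}{1-x}\le(1-\eta/2)\varepsilon.$$
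The second term is at most $\eta\varepsilon/4$. As $K\to\infty$, $D$ stays bounded, so $m+D\le K$. The third term is then at most $\eta\varepsilon/4$ for $n=K^{2D}$ and large $K$. Therefore
$$\limsup_{K\to\infty}\frac{\log n_*}{\log K}\le\frac{2(C-1)}{(1-\eta)\varepsilon}\log\frac8{\eta\varepsilon}+4.$$
In Theorem 5, $\log Q/\log K\to1$, so the lower limit is at least $(2-35\eta)(C-1)\ell/\varepsilon$. The claim follows because $\eta$ is arbitrary.

(b) The upper bound is Theorem 4(c). For the lower bound, use Theorem 5 with $\eta=1/100$ and $Q_0\ge e$. If $Q\ge Q_0$, then $n_*\ge e^{D_0}\ge e^{D_*/2}$.

Otherwise, decrease $C$ toward $2$ and then, if necessary, increase $\varepsilon$, until $Q=Q_0$. Neither change increases $n_*$. Since $K\ge1/\varepsilon_1$ is large, the new accuracy $\varepsilon'$ is at most $\varepsilon_0$. Write $\ell'=\log(1/\varepsilon')$. If $\varepsilon$ was increased, then $\varepsilon'^2=Q_0\ell'/K\le K^{-1/2}$, and so $\ell'\ge(\log K)/4\ge\ell/4$. In either case, the new value of $D_0$ is $\sqrt{K\ell'/Q_0}\ge D_*/(2\sqrt{Q_0})$, and Theorem 5 applies. ∎

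**Proof of Theorem 7:** Let $A$ consist of $K$ of the items. By [19], the least degree $d$ of a polynomial that approximates the OR of $K$ bits within $1/3$ is $\Omega(\sqrt K)$. Linear programming duality gives a function $\psi$ on the subsets of $A$ with three properties: $\sum_S|\psi(S)|=1$, $\psi$ is orthogonal to all polynomials of degree below $d$, and $\sum_{S\ne\emptyset}\psi(S)>1/3$.

Since $\psi$ sums to zero, $\mu_\pm=2\max\{\pm\psi,0\}$ are probability distributions. They have the same marginals on every set of fewer than $d$ items. Also $\mu_+(\emptyset)=0$ and $\mu_-(\emptyset)>2/3$.

In population $\pm$, half of the users like one uniformly random item of $A$. The others like $S\cup(\mathcal E\setminus A)$, where $S\sim\mu_\pm$. Then $V_+(A)=1$ and $V_-(A)<2/3$. A list with $k\ge1$ items outside $A$ has value $1-k/(2K)$ in both populations. This proves item 1.

Suppose that a policy shows an ordering of $A$ with probability $q$. Its errors are at least $(1-q)/(2K)$ in population $+$ and $q/6\ge q/(2K)$ in population $-$. This proves item 2.

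If one of the first $d$ logged items lies outside $A$, the click has the same conditional law in both populations. The opposite event has probability at most $2^{-d}$ in each round. This proves item 3. ∎

## C Proofs of the Extensions

**Proof of Theorem 8:** Let $\mathcal E_C$ be the set of items that satisfy the inequality in (1) at every prefix not containing them. Then $A_*\subseteq\mathcal E_C$ and $|\mathcal E_C|\le CK$. Let $m=\lceil\varepsilon K\rceil\le2\varepsilon K$ and $\rho=e^{-m/(CK)}$, and note that $m+D\le K$.

The function $U(S)=\mathbb P(T\cap(R\cup S)\ne\emptyset)$ is monotone and submodular. For $S\subseteq\mathcal E_C$ with $|S|\le K$, let
$$M_r(S)=\mathbb E\Big[\binom{|T\cap S|}r;\ T\cap R=\emptyset\Big].$$
We estimate it by (2), with $S$ in place of $\pi(X)$ and with terms $i>|B|$ set to zero. Lemma 2 holds for these estimates with $C$ in place of $C_\pi$ and $2^{CK}$ in place of $|\mathcal P|$.

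For $a\in\mathcal E_C\setminus S$, the gain $U(S\cup\{a\})-U(S)$ equals $g(1)$, where
$$g(t)=\mathbb E\big[(1-t)^{|T\cap S|};\ a\in T,\ T\cap R=\emptyset\big],\qquad g_r=(-1)^r\big(M_{r+1}(S\cup\{a\})-M_{r+1}(S)\big).$$
Let $J'=|T\cap\mathcal E_C|$. As in Lemma 1, $\mathbb P(T\cap R=\emptyset\mid T)\le\rho^{J'}$. Apply Lemma 3 and (6) with $\sqrt\rho$ in place of $\rho$. The resulting estimate of the gain has error at most
$$\epsilon_a=\rho^{D/2}\,\mathbb E[\rho^{J'/2};\ a\in T]+2\sum_{r\le D}c_r,$$
uniformly in $S$. The first terms sum over $a\in\mathcal E_C$ to $\rho^{D/2}\,\mathbb E[J'\rho^{J'/2}]\le\rho^{D/2}C/\varepsilon\le\varepsilon/2$. For the stated $n$, the second terms also sum to at most $\varepsilon/2$. Thus $\sum_a\epsilon_a\le\varepsilon$.

Starting from $S_0=\emptyset$, add the new item with the largest estimated gain, $K-m$ times. Let $\gamma_k=U(A_*)-\varepsilon-U(S_k)$. By submodularity, the estimated gains of the items in $A_*\setminus S_k$ sum to at least $\gamma_k$. The selected item $a$ therefore has true gain at least $\gamma_k/K-\epsilon_a$, which also holds trivially when $\gamma_k\le0$. So $\gamma_{k+1}\le(1-1/K)\gamma_k+\epsilon_a$. No item is selected twice, and hence
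$$U(S_{K-m})\ge(1-e^{-1+2\varepsilon})U(A_*)-2\varepsilon\ge(1-1/e)V(A_*)-4\varepsilon.$$
Return the policy that shows $R\cup S_{K-m}$, padded to length $K$. ∎

**Proof of Theorem 9:** Fix a covered $\pi$ with blocks $\pi_k(X)$. Let $w_k$ be $\mathbb 1\{A_k=\pi_k(X)\}$ divided by its logging probability. For a user, write $q_k^*=q_k(\pi_k(X))$, and let $\bar q_k$ be the mean of $q_k$ under the logger. By independence of the blocks,
$$g(t):=\mathbb E\Big[(1-Y)\prod_k\big(1+t(w_k-1)\big)\Big]=\mathbb E\prod_k\big(tq_k^*+(1-t)\bar q_k\big).$$
The coefficient of $t^r$ inside the first expectation is observed, and it is bounded by $(CK)^r/r!$. By Hoeffding's inequality, its sample mean $\hat g_r$ is within $\xi(CK)^r/r!$ of $g_r$, jointly over $\pi$ and $r$, with probability at least $1-\delta$.

Let $x=\varepsilon/3$. Let $\tilde\pi$ follow the logger with probability $x$ and follow $\pi$ otherwise, independently in each block. Then $V(\tilde\pi)=1-g(1-x)$. The function $t\mapsto1-\prod_k(1-t(1-q_k^*))$ is concave on $[0,1]$ and vanishes at zero. Together with $\bar q_k\le1$, this gives $V(\tilde\pi)\ge(1-x)V(\pi)$.

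By coverage, $\bar q_k=q_k^*/C+(1-1/C)q_k'$ for some $q'_k\in[0,1]$. The $k$-th factor of $g$ is thus $zq_k^*+(1-z)q'_k$, where $z=t+(1-t)/C$. Take
$$t=u(\zeta)=\frac{2\zeta}{C-(C-2)\zeta},\qquad\text{so that}\qquad2z-1=\frac{C\zeta-(C-2)}{C-(C-2)\zeta}.$$
On the unit circle $|2z-1|=1$, so $|z|\le1$ and $|1-z|\le1$. By convexity in $(q_k^*,q_k')\in[0,1]^2$, every factor has modulus at most one. Hence $|g\circ u|\le1$ on the circle.

The solution of $u(\rho)=1-x$ satisfies $1-\rho=2x/(C-x(C-2))\ge2x/C$. Let $D=\lceil(C/(2x))\log(6/\varepsilon)\rceil$. By Lemma 3, the statistic $1-\sum_{r<D}\omega_r\hat g_r$ estimates $V(\tilde\pi)$ within $\varepsilon/6+e\,\xi(CK)^{D-1}$. For the stated $n$, this is at most $\varepsilon/3$. Return the policy $\tilde\pi$ with the largest estimate over all covered $\pi$. Its error against any covered policy is at most $x+2\varepsilon/3=\varepsilon$. ∎
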